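\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
{\theoremstyle{citing}\newtheorem*{custom}{}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\BCbot}{\hat{\mathcal{B}}_\infty}
\newcommand{\Cech}{\check{C}}
\DeclareMathOperator{\rk}{rank}

\begin{document}
\title{The Limit Theorem for Random Barcodes by Counting Dimensions}
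\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kali\v{s}nik, Lehn, and Limic showed that the barcode of a growing i.i.d.\ sample
from a compactly supported distribution on a metric space tends almost surely to the
barcode of the support. Their argument imports the stability theorem of persistent
homology, which is needed even to define the limit. We give a short proof of their
result in full generality, including the stability estimate with constant $1$. The
barcode of a point cloud is read off from two filtrations of a single vector space.
Perturbing one filtration moves only births, and perturbing the other moves only
deaths. One dimension count, used twice, controls both movements.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{section intro}

Persistent homology \cite{ELZ02,ZC05} summarizes the shape of a finite subset $P$ of a
metric space by a barcode $\beta_k(P)$. Balls of increasing radius are drawn around the
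points, and the barcode lists the radii at which $k$-dimensional holes open and close.
When $P$ is a random sample, one wants this summary to approach that of the underlying
space. Kali\v{s}nik, Lehn, and Limic \cite[Theorem~3.1]{KLL19} proved that it does,
assuming nothing about the distribution beyond compactness of its support.

\begin{custom}[Theorem \ref{theorem limit}]
Suppose that $X_1,X_2,\ldots$ are independent random points of a metric space $M$ whose
common law has compact support $C$. Then, with probability one,
$\beta_k(\{X_1,\ldots,X_n\})\to\beta_k(C)$ for every $k\geq 0$.
\end{custom}

Convergence takes place in the completion $\BCbot$ of the space of barcodes for the
bottleneck distance $d_\infty$. Little probability is involved. The substance of the
theorem, and the existence of $\beta_k(C)$, lie in a deterministic statement.

\begin{custom}[Proposition \ref{proposition stability}]
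On finite nonempty subsets of $M$, the map $\beta_k$ is $1$-Lipschitz from the Hausdorff
distance to the bottleneck distance. It therefore has a unique continuous extension to
nonempty compact subsets, with values in $\BCbot$.
\end{custom}

In \cite{KLL19} the Lipschitz estimate is quoted from \cite{CCGMO09}. A simplification of
the limit theorem has to deal with this estimate, so the question we address is the
following.

\begin{center}
\emph{How much persistence theory is needed to see that barcodes converge?}
\end{center}

\noindent
It turns out that the rank--nullity formula is enough. We pass from one barcode to the
other in two moves, first replacing the cycles and then the boundaries. After the first
move the ``boundaries'' need no longer be cycles, so there is no homology to speak of.
By giving up that inclusion we make the roles of cycles and boundaries symmetric, and
the second move needs no further argument.

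\subsection*{Related work}
Stability of barcodes is due to Cohen-Steiner, Edelsbrunner, and Harer \cite{CEH07};
see \cite{CCGGO09} for its algebraic form and \cite{CCGMO09,CdSO14} for point clouds.
The most elementary earlier route to Proposition~\ref{proposition stability} that we
know has two stages. One first repeats points so that both clouds have the same index
set, as M\'emoli does in \cite{Mem17}. One then applies the argument of \cite{CEM06},
in the streamlined form of Skraba and Turner \cite{ST21}. That argument interpolates
between the two filtration functions, cuts the path wherever two simplices change order,
and adds up the estimates on the pieces. It takes as input the pairing of simplices
computed by the persistence algorithm, and the independence of the resulting diagram
from the breaking of ties. We keep M\'emoli's first stage. The second, together with its
inputs, is replaced by Lemma~\ref{lemma two filtrations} and one rank computation.

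Proofs without interpolation were given by Bauer and Lesnick \cite{BL15}, by Bjerkevik
\cite{Bje21}, and recently by Moy \cite{Moy26}. All three start from interval
decompositions and interleaving morphisms. They continue, respectively, with a structure
theorem for submodules and quotients, with Hall's marriage theorem, and with matrix
reduction. The closest to ours is \cite{BL15}. The idea of matching bars with a common
endpoint in sorted order, and of composing two such matchings, comes from there. In our
setting both matchings are bijections, so no bars get lost on the way, and neither
morphisms nor dual modules occur.

The multiset in Lemma~\ref{lemma two filtrations} is the classical relative position of
two flags. Describing barcodes by intersecting cycle spaces with boundary spaces is also
known \cite{HG16,MP20}, as is the benefit of retaining bars of length zero
\cite{UZ16,ST21,MZ22}. The statement of the second part of the lemma can be deduced from
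the stability of free two-parameter modules \cite{BoL18,Bje21}. Finally, Hausdorff
convergence of a sample to its support is folklore; for rates under further hypotheses
see \cite{CGLM15}. Our contribution is thus the short proof and not a new estimate. None
of the stability results just mentioned is used below.

\subsection*{Outline of the article}
Section~\ref{section barcodes} recalls the definitions, proves the lemma on two
filtrations, and deduces Proposition~\ref{proposition stability}.
Section~\ref{section limits} supplies the probabilistic step.
Section~\ref{section discussion} comments on the scope of the method.

\subsection*{Notation and Conventions}
We fix a metric space $(M,\rho)$ and write $U_r(x)$ for its open balls. The sets $F(M)$
and $K(M)$ of nonempty finite, respectively compact, subsets carry the Hausdorff distance
$d_H$. Homology is reduced simplicial homology over an arbitrary field. Elements of
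multisets are counted, and matched, with multiplicity.

\section{From pairs of filtrations to barcodes}\label{section barcodes}

\subsection{Barcodes}
A {\bf barcode} is a finite multiset of pairs $(b,d)$ with $0\leq b<d<\infty$. (In
\cite{KLL19} the same bar is written $(b,d-b)$.) The {\bf bottleneck distance} $d_\infty$
of two barcodes is the least $\eps\geq0$ admitting a partial matching in which matched
pairs differ by at most $\eps$ in each coordinate and unmatched pairs have
$d-b\leq2\eps$. We write $\BC$ for this metric space and $\BCbot$ for its completion.

For $P\in F(M)$ and $t\in\R$, the simplices of the {\bf \v{C}ech complex} $\Cech_t(P)$
are the nonempty subsets of $P$ that lie in some closed ball of $M$ of radius $t$. The
barcode $\beta_k(P)$ lists the endpoints of the intervals of positive length in the
interval decomposition of $(\tilde H_k(\Cech_t(P)))_t$. The rank of the map from time
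$s$ to time $t$ is the number of intervals containing both times, so
\begin{equation}\label{eq rank}
\rk\big(\tilde H_k(\Cech_s(P))\to\tilde H_k(\Cech_t(P))\big)
=\#\{(b,d)\in\beta_k(P)\mid b\leq s,\ t<d\}
\end{equation}
for all $s\leq t$ outside some finite subset of $\R$. Only one barcode has this property:
the multiplicity of $(b,d)$ is recovered by inclusion--exclusion from the four ranks at
$(s,t)=(b\pm\delta,d\pm\delta)$ for small $\delta>0$. The reader may therefore take
\eqref{eq rank} as the definition of $\beta_k(P)$. Lemma~\ref{lemma cech} constructs such
a barcode, so no decomposition theorem is required.

\subsection{Two Filtrations of a Vector Space}

\begin{definition}
A {\bf filtration} of a finite-dimensional vector space $V$ is an increasing family
$A=(A_t)_{t\in\R}$ of subspaces that is $0$ for $t\ll0$, is $V$ for $t\gg0$, and is
right-continuous, meaning that for each $t$ we have $A_{t+\delta}=A_t$ for small
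$\delta>0$. We put $A_{t-}=\bigcup_{u<t}A_u$. Filtrations $A$ and $A'$ are
{\bf $\eps$-close} if $A_t\subset A'_{t+\eps}$ and $A'_t\subset A_{t+\eps}$ for all $t$.
\end{definition}

\begin{lemma}\label{lemma two filtrations}
Let $A$ and $B$ be filtrations of $V$.
\begin{enumerate}
\item There is exactly one finite multiset $D(A,B)$ in $\R^2$ such that
\begin{equation}\label{eq count}
\#\{(b,d)\in D(A,B)\mid b\leq s,\ d\leq t\}=\dim(A_s\cap B_t)
\qquad\text{for all } s,t\in\R.
\end{equation}
\item If $A'$ is $\eps$-close to $A$ and $B'$ is $\eps$-close to $B$, then some bijection
$D(A,B)\to D(A',B')$ changes each coordinate by at most $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Uniqueness follows by inclusion--exclusion. For existence, consider
\[
m_d(s):=\dim(A_s\cap B_d)-\dim(A_s\cap B_{d-}).
\]
This is the dimension of the image of $A_s\cap B_d$ in $B_d/B_{d-}$, so \emph{it cannot
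decrease when $A_s$ is replaced by a larger subspace}. In particular $m_d$ increases,
right-continuously, from $0$ to $\dim(B_d/B_{d-})$. Let $D(A,B)$ consist of the finitely
many points $(b_{d,j},d)$, where
\[
b_{d,j}:=\min\{s\mid m_d(s)\geq j\},\qquad d\in\R,\quad 1\leq j\leq\dim(B_d/B_{d-}).
\]
For each $d$, exactly $m_d(s)$ of the numbers $b_{d,j}$ are at most $s$. The sum of
$m_d(s)$ over the jumps $d\leq t$ of $B$ telescopes to $\dim(A_s\cap B_t)$, which proves
\eqref{eq count}.

For the second part, first replace $A$ by $A'$ and keep $B$, marking the new quantities
by primes. The labels $(d,j)$ are unchanged, since they depend on $B$ alone. From
$A_s\subset A'_{s+\eps}$ we get $m_d(s)\leq m'_d(s+\eps)$, hence
$b'_{d,j}\leq b_{d,j}+\eps$. Likewise $b_{d,j}\leq b'_{d,j}+\eps$. Matching equal labels
thus gives a bijection $D(A,B)\to D(A',B)$ that fixes the second coordinate and changes
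the first by at most $\eps$.

By uniqueness, exchanging the two filtrations merely exchanges the two coordinates. So
there is also a bijection $D(A',B)\to D(A',B')$ that fixes the first coordinate and
changes the second by at most $\eps$. The composite is the required bijection.
\end{proof}

\begin{example}
Let $\dim V=1$, and let $A,B,A',B'$ jump at $0,1,2,3$ respectively. The proof moves the
single point along $(0,1)\mapsto(2,1)\mapsto(2,3)$. The middle point dies before it is
born. This is why we work in the whole plane and assume no inclusion between the two
filtrations.
\end{example}

\subsection{Barcodes of Point Clouds}
Let $x=(x_i)_{i\in I}$ be a finite nonempty family of points of $M$, with repetitions
allowed. For a nonempty $\sigma\subset I$ and $t\in\R$ put
\[
r_x(\sigma):=\inf_{z\in M}\max_{i\in\sigma}\rho(z,x_i),
\qquad
\Sigma^x_t:=\{\sigma\mid r_x(\sigma)\leq t\}.
\]
The simplicial complexes $\Sigma^x_t$ increase right-continuously from the empty complex
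to the full simplex on $I$. Let $V$ be the space of reduced $k$-cycles of that simplex,
and let $Z^x_t,B^x_t\subset V$ be the spaces of reduced $k$-cycles and of $k$-boundaries
of $\Sigma^x_t$. Since a simplex is acyclic, both $Z^x$ and $B^x$ are filtrations of $V$.

\begin{lemma}\label{lemma cech}
Let $P=\{x_i\mid i\in I\}$. Deleting the points with $b=d$ from $D(Z^x,B^x)$ leaves
$\beta_k(P)$.
\end{lemma}

\begin{proof}
We omit $x$ from the notation. Choose one index for each point of $P$, so that $P$
becomes a subset of $I$, and let $\pi\colon I\to P$ send each index to the chosen index
of the same point. Since $r(\sigma\cup\pi(\sigma))=r(\sigma)$, the straight-line homotopy
from the identity to $\pi$ is a deformation retraction of $\Sigma_t$ onto its subcomplex
spanned by $P$. Unless $t$ is one of the finitely many values of $r$, that subcomplex is
$\Cech_t(P)$. So for $s\leq t$ avoiding these values, the inclusions identify the map in
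\eqref{eq rank} with $Z_s/B_s\to Z_t/B_t$. Its rank is
\[
\dim Z_s-\dim(Z_s\cap B_t)=\#\{(b,d)\in D(Z,B)\mid b\leq s,\ t<d\},
\]
by \eqref{eq count} at $(s,t)$ and at $(s,u)$ for large $u$. Points with $b=d$ do not
contribute to this count.

It remains to see that all points of $D(Z,B)$ satisfy $0\leq b\leq d$. The first
inequality holds because $Z_s=0$ for $s<0$. For the second, $B_t\subset Z_t$ and
\eqref{eq count} give $\#\{b\leq t,\ d\leq t\}=\dim B_t=\#\{d\leq t\}$. Thus $d\leq t$
implies $b\leq t$, for every $t$.
\end{proof}

\subsection{Barcodes of Compact Sets}

\begin{proposition}\label{proposition stability}
Let $k\geq0$.
\begin{enumerate}
\item For all $P,Q\in F(M)$ we have $d_\infty(\beta_k(P),\beta_k(Q))\leq d_H(P,Q)$.
\item The map $\beta_k$ has exactly one continuous extension $K(M)\to\BCbot$, and this
extension satisfies the same inequality.
\end{enumerate}
\end{proposition}

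\begin{proof}
Put $\eps=d_H(P,Q)$ and $I=\{(p,q)\in P\times Q\mid\rho(p,q)\leq\eps\}$. The two
projections are families $x$ and $y$ indexed by $I$, with images $P$ and $Q$. The
triangle inequality gives $|r_x-r_y|\leq\eps$, so that
$\Sigma^x_t\subset\Sigma^y_{t+\eps}$ and $\Sigma^y_t\subset\Sigma^x_{t+\eps}$. Hence
$Z^y$ is $\eps$-close to $Z^x$, and $B^y$ is $\eps$-close to $B^x$. Take the bijection
$D(Z^x,B^x)\to D(Z^y,B^y)$ of Lemma~\ref{lemma two filtrations} and delete the diagonal
points on both sides. By Lemma~\ref{lemma cech}, what remains is a partial matching of
$\beta_k(P)$ with $\beta_k(Q)$. A bar $(b,d)$ that has lost its partner $(c,c)$ satisfies
$d-b\leq|d-c|+|c-b|\leq2\eps$. This proves the first part.

Compact sets have finite $\eps$-nets for all $\eps>0$, so $F(M)$ is dense in $K(M)$. A
$1$-Lipschitz map from a dense subset into a complete space has a unique continuous
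extension, which is again $1$-Lipschitz.
\end{proof}

\begin{definition}[{\cite[Section 2.4]{KLL19}}]
For $C\in K(M)$, the {\bf barcode} $\beta_k(C)\in\BCbot$ is the value of this extension
at $C$.
\end{definition}

\section{Almost sure convergence of sampled barcodes}\label{section limits}

A Borel probability measure $\mu$ on $M$ has {\bf compact support} $C\in K(M)$ if
$\mu(C)=1$ and $\mu(U_r(c))>0$ for all $c\in C$ and $r>0$.

\begin{theorem}\label{theorem limit}
Suppose that $X_1,X_2,\ldots$ are independent random points of a metric space $M$ whose
common law $\mu$ has compact support $C$, and write $P_n=\{X_1,\ldots,X_n\}$. Then, with
probability one,
\[
\beta_k(P_n)\longrightarrow\beta_k(C)\quad\text{in }\BCbot
\qquad\text{for every }k\geq0.
\]
\end{theorem}

Proposition~\ref{proposition stability} bounds $d_\infty(\beta_k(P_n),\beta_k(C))$ by
$d_H(P_n,C)$ for all $k$ at once. The following lemma therefore finishes the proof.

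\begin{lemma}\label{lemma dense}
In the situation of Theorem~\ref{theorem limit}, $d_H(P_n,C)\to0$ with probability one.
\end{lemma}

\begin{proof}
Consider the balls $U=U_{1/m}(c)$, where $m\geq1$ is an integer and $c$ runs through a
countable dense subset of $C$. The whole sequence misses a given $U$ with probability
$\lim_n(1-\mu(U))^n=0$. So, outside a countable union of null events, the sequence lies
in $C$ and visits all these balls, and is therefore dense in $C$. Fix such an outcome and
$\eps>0$. The balls $U_\eps(X_i)$ cover $C$. By compactness those with $i\leq N$ already
do, for some $N$. Then $d_H(P_n,C)\leq\eps$ for all $n\geq N$.
\end{proof}

\begin{remark}
If the support is defined as the set of points all of whose neighborhoods have positive
mass, then $\mu(C)=1$ is automatic for separable $M$, because $M\setminus C$ is a
countable union of null balls. For general $M$ it is part of the meaning of the
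hypothesis, and the proof in \cite{KLL19} uses it in the same way in its first step.
\end{remark}

\section{Discussion}\label{section discussion}

We used three properties of the nonnegative function $r_x(\sigma)$. It increases with
$\sigma$, it depends only on the set $\{x_i\mid i\in\sigma\}$, and it changes by at most
$\eps$ when every point moves by at most $\eps$. Half the diameter has these properties
too, so the proof applies unchanged to Vietoris--Rips barcodes. Independence served only
to make the sequence visit each ball of positive mass, which a stationary ergodic
sequence also does.

The argument is short because two point clouds can be placed on one simplex, whose cycle
space then carries all four filtrations. Abstract interleaved persistence modules do not
come with such a common space. The algebraic stability theorem of
\cite{CCGGO09,BL15,Bje21,Moy26} is thus more general than
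Proposition~\ref{proposition stability}, and we do not reprove it. The limit theorem does
not need that generality.

\end{document}
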